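# Craig Interpolants for Formulas with Restricted Analytic Functions over Unbounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contradictory formulas over the reals that contain analytic functions restricted to compact boxes. Variables may be unbounded, inequalities strict, and quantifiers arbitrary. We ask for an interpolant, with real coefficients, that uses only the shared variables and the shared functions. We prove that two sets of functions always admit such interpolants if and only if they satisfy a transversality condition of Ax–Schanuel type. Sufficiency extends to the unrestricted exponential when its restriction is available. We verify the condition for fundamental solutions of linear differential systems with rational coefficients. If both sides include exp, sin and cos, there is always an interpolant built from functions definable on both sides; this fails without that assumption. For ordinary systems whose Galois Lie algebras have no common composition factor, there is always a semialgebraic interpolant. These are existence results, and the proofs give no algorithm.

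**Keywords:** Craig interpolation · Semialgebraic separation · O-minimality · Ax–Schanuel · Linear differential equations

## 1 Introduction

**Background.** An interpolant explains a contradiction between two formulas using only what they have in common. This concerns function symbols as well as variables. If one component of a system is modelled with exponentials and another with Bessel functions, one hopes for a polynomial contract between them. Craig's theorem does not supply one. It applies when the contradiction follows from the separate theories of the two vocabularies, while a contradiction over the reals may rest on a mixed fact such as $(x^{\sqrt2})^{\sqrt3}=(x^{\sqrt3})^{\sqrt2}$.

In [14], Gan et al. constructed polynomial interpolants for closed polynomial formulas on bounded domains. In [24], Wu et al. removed boundedness by homogenization. They obtained separating functions $h_1+h_2\sqrt{1+\|x\|^2}$ for sets that remain disjoint at infinity. For polynomial formulas, quantifier elimination always gives some interpolant, so these works concern its shape and its computation.

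For transcendental formulas, existence itself is in question. In [15], Gao and Zufferey extracted interpolants from $\delta$-decision proofs, which need bounded variables, as noted in [24]. In [6], Cimatti et al. replaced transcendental functions by successively refined abstractions. Approximation suffices to separate disjoint compact sets. It gives no such guarantee when the sets approach each other at a boundary point or at infinity.

The closest earlier results are in model theory. In [3], Bianconi proved that the exponential and the restricted sine do not define each other. In [16], Jones, Kirby and Servi proved that a set definable from each of two suitably independent families of restricted Weierstrass and exponential functions is semialgebraic. This is interpolation for the special pairs $(\phi,\neg\phi)$. The general separation property appears in the work of Kruckman, Tran and Walsberg on generic fusions of theories [19]. We know of no earlier criterion for it among analytic functions on the reals.

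**Contributions.** Functions are restricted to compact boxes unless stated otherwise, and real coefficients are allowed.

1. We characterize the vocabularies of analytic functions that admit interpolation. The condition is that every non-transversal intersection lies in a lower-dimensional set definable in the shared vocabulary (Thm. 1). Sufficiency extends to the unrestricted exponential when its restriction is definable (Thm. 2).
2. We prove interpolation for arbitrary linear differential systems with rational coefficients, provided both sides contain exp, sin and cos (Thm. 3). Here "shared" means definable on both sides.
3. We obtain semialgebraic interpolants for ordinary linear systems whose Galois Lie algebras share no composition factor (Thm. 4). An instance is exp, log, arctan and erf against Airy functions and Bessel functions of integer order.

Several tools are borrowed. The use of derivations to study definability is due to Wilkie [23]; see also [12,16]. The argument with invariant forms is Ax's [1], and its use for connections follows Blázquez-Sanz et al. [5]. Berarducci and Gallinaro [2] lift solutions of exponential systems from residue fields. Our main new step is Lem. 4, which lifts two different structures at once.

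**Organization.** Sect. 2 fixes the setting. Sect. 3 proves the criterion, and Sect. 4 verifies it for linear systems. Sect. 5 gives examples, and Sect. 6 concludes. The remaining proofs are in Appx. A.

## 2 Preliminaries

### 2.1 Restricted Analytic Functions

A *restricted analytic function* $f$ is obtained from a function analytic near a compact box $Q_f\subseteq\mathbb R^m$ by setting it to $0$ outside $Q_f$. A *vocabulary* $\mathcal F$ is a set of such functions closed under partial derivatives. Let $\mathbb R_{\mathcal F}$ be the ordered real field with all real constants and the functions of $\mathcal F$. We speak of $\mathcal F$-formulas and of the $\mathcal F$-sets they define. For $\mathcal F=\emptyset$ these sets are the semialgebraic ones. The vocabulary of all restricted analytic functions is denoted by "an".

An *$\mathcal F$-model* is an elementary extension of $\mathbb R_{\mathcal F}$. An *$\mathcal F$-embedding* is a field embedding over $\mathbb R$ that commutes with every $f\in\mathcal F$. It preserves order, since models are real closed. We write $a\equiv_{\mathcal F}b$ if the tuples $a,b$ satisfy the same $\mathcal F$-formulas.

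**Fact 1 ([7,13]).** *$\mathbb R_{\mathcal F}$ is o-minimal, polynomially bounded and model complete. In particular, $\mathcal F$-embeddings between $\mathcal F$-models are elementary.*

We use basic o-minimality freely [8]. The definable closure $\operatorname{dcl}_{\mathcal F}(a)$ is an $\mathcal F$-model, and this closure gives notions of $\mathcal F$-independence, $\mathcal F$-basis and dimension. A tuple $e$ of length $n$ is independent exactly when it lies in no $\mathcal F$-set of dimension $<n$. In that case every $\mathcal F$-set containing $e$ contains a neighbourhood of $e$, and every $\mathcal F$-definable function is $C^2$ near $e$.

**Fact 2 ([9]).** *Let $\mathcal O$ be a convex subring of an $\mathcal F$-model $M$. Its residue field $\bar M$ is an $\mathcal F$-model, with $f(\bar x)=\overline{f(x)}$ for $x\in Q_f$. Every submodel of $M$ contained in $\mathcal O$ lies in the image of an $\mathcal F$-section, that is, an $\mathcal F$-embedding $s:\bar M\to\mathcal O$ with $\overline{s(a)}=a$.*

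**Fact 3 ([10]).** *For a divisible ordered abelian group $G$, the Hahn field $\mathbb R((G))$ is an an-model, with functions evaluated by their Taylor series at real points. Every an-model embeds in such a field.*

### 2.2 Valuations and Derivations

A *valued model* carries a valuation $w$ with values in $\mathbb R\cup\{\infty\}$ and with convex valuation ring. The trivial valuation is allowed. The value of a tuple is the least value of its entries.

For a Hahn field $k=\mathbb R((G))$, put $H=k((t^{\mathbb R}))$. This is again a Hahn field. It is complete for the $t$-adic valuation $w$, whose residue field is $k$.

**Lemma 1.** *Let $\iota:M\to M'$ be a field embedding over $\mathbb R$ of valued $\mathcal F$-models that preserves $w$. Let $s$ be an $\mathcal F$-section of $M$, $f\in\mathcal F$ and $x\in Q_f$. If $\iota$ commutes with $\partial^\alpha f$ at $s(\bar x)$ for all $|\alpha|\le d$, then*
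$$w\big(\iota f(x)-f(\iota x)\big)\ge(d+1)\,w\big(x-s(\bar x)\big).$$
*In particular, if $\iota s$ is an $\mathcal F$-embedding, so is $\iota$.*

*Proof.* Taylor's formula holds on $Q_f$ in both models, with a real constant in the remainder bound. By assumption, $\iota$ maps the Taylor polynomial at $s(\bar x)$ to the one at $\iota s(\bar x)$. For the last claim, use $w(x-s(\bar x))>0$ and let $d\to\infty$. ∎

Let $\operatorname{Der}_{\mathcal F}(k)$ be the space of $\mathbb R$-linear derivations $D$ of $k$ such that $Df(x)=\nabla f(x)\cdot Dx$ for all $f\in\mathcal F$ and $x\in Q_f$. They act on $H$ coefficientwise.

For a $\mathbb Q$-linear map $\chi:G\to\mathbb Q$, let $D_\chi$ multiply the term with exponent $g$ of each series by $\chi(g)$. Termwise differentiation gives $D_\chi\in\operatorname{Der}_{\rm an}(k)$. The common kernel of all $D_\chi$ is $\mathbb R$.

**Lemma 2.** *Let $k$ be a Hahn field.*

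*(a) For $D_1,\dots,D_r\in\operatorname{Der}_{\mathcal F}(k)$ and $\epsilon\in H^r$ with $w(\epsilon)>0$, the map*
$$\sigma_\epsilon(h)=\sum_{\alpha\in\mathbb N^r}\frac{\epsilon^\alpha}{\alpha!}\,D_1^{\alpha_1}\cdots D_r^{\alpha_r}h$$
*is an $\mathcal F$-embedding $H\to H$ that fixes $t$ and preserves $w$ and residues.*

*(b) Each $D\in\operatorname{Der}_{\mathcal F}(k)$ obeys the chain rule for every $\mathcal F$-definable function, wherever that function is $C^1$.*

*(c) The values of $D\in\operatorname{Der}_{\mathcal F}(k)$ on an $\mathcal F$-independent tuple can be prescribed arbitrarily.*

*(d) If $e\in k^n$ lies on an $\mathcal F$-definable $C^1$ manifold $V$, then $\operatorname{Der}_{\mathcal F}(k)\,e\subseteq T_eV$. Equality holds for some such $V$.*

**Lemma 3.** *Let $M_1,M_2$ be valued $\mathcal F$-models whose valuations agree on a common submodel $K$. Suppose $\mathcal F$-embeddings $\bar M_i\to k$ into a Hahn field agree on $\bar K$. Then they are induced by $\mathcal F$-embeddings $\iota_i:M_i\to H$ that preserve $w$ and agree on $K$.*

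### 2.3 Problem Description

Fix vocabularies with $\mathcal F_0\subseteq\mathcal F_1\cap\mathcal F_2$. A subscript $i$ abbreviates $\mathcal F_i$.

**Definition 1.** An $\mathcal F_1$-formula $\phi(x,y)$ and an $\mathcal F_2$-formula $\psi(x,z)$ are *contradictory* if $\phi\wedge\psi$ has no real solution. An *$\mathcal F_0$-interpolant* is an $\mathcal F_0$-formula $I(x)$ such that $\phi\to I$ and $\psi\to\neg I$ hold over $\mathbb R$.

Let $A$ and $B$ be the sets defined by $\exists y\,\phi$ and $\exists z\,\psi$. An interpolant defines an $\mathcal F_0$-set that contains $A$ and misses $B$. It may contain quantifiers. If $\mathcal F_0=\emptyset$, it can be taken to be a Boolean combination of polynomial inequalities, and we call it *semialgebraic*.

**Problem 1.** For which vocabularies does every contradictory pair have an $\mathcal F_0$-interpolant?

## 3 Existence of Interpolants

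A *diagram* $(K,M_1,M_2)$ consists of $\mathcal F_i$-models $M_i$ and a common $\mathcal F_0$-submodel $K$. An *amalgam* is an an-model $L$ with $\mathcal F_i$-embeddings $M_i\to L$ that agree on $K$. Since $L$ is an an-model, it satisfies all true statements that mix the two vocabularies.

**Theorem 1.** *For vocabularies $\mathcal F_0\subseteq\mathcal F_1\cap\mathcal F_2$, the following are equivalent.*

- **(I)** *Every contradictory pair has an $\mathcal F_0$-interpolant.*
- **(T)** *For all $n$ and all $\mathcal F_i$-definable $C^1$ submanifolds $V_i\subseteq\mathbb R^n$, the set*
$$\{x\in V_1\cap V_2: T_xV_1+T_xV_2\ne\mathbb R^n\}$$
*lies in an $\mathcal F_0$-set of dimension less than $n$.*
- **(D)** *For every Hahn field $k$ and every $\mathcal F_0$-independent $e\in k^n$, we have $\operatorname{Der}_1(k)\,e+\operatorname{Der}_2(k)\,e=k^n$.*
- **(A)** *Every diagram has an amalgam.*

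The main implication is (D)⇒(A). We build the amalgam one scale of infinitesimals at a time. At each scale, (D) lets us correct the errors of both vocabularies by a single change of coordinates.

### 3.1 Lifting an Amalgam

**Lemma 4.** *Assume (D). Let $(K,M_1,M_2)$ be a diagram in which $M_1,M_2$ are valued and the valuations agree on $K$. If $(\bar K,\bar M_1,\bar M_2)$ has an amalgam, so does $(K,M_1,M_2)$.*

*Proof.* By Fact 3, we may regard $\bar M_i$ as an $\mathcal F_i$-submodel of a Hahn field $k$, compatibly on $\bar K$. Lem. 3 gives $\mathcal F_0$-embeddings $\iota_i:M_i\to H$ that agree on $K$. They need not respect the unshared functions. Fix an $\mathcal F_i$-section $s_i$ of $M_i$.

*Step 1: correcting finitely many elements.* Let $p_i$ be a finite tuple in $\bar M_i$. We find an $\mathcal F_0$-embedding $\sigma:H\to H$ that preserves $w$ and satisfies
$$\sigma\iota_is_i(p_i)\equiv_i p_i\qquad(i=1,2).\tag{1}$$

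Let $c_i$ be an $\mathcal F_0$-basis of $p_i$. Split it as $(c_i',c_i'')$, where $c_i'$ is an $\mathcal F_i$-basis. Then $c_i''=g_i(c_i')$ for an $\mathcal F_i$-definable map $g_i$ that is $C^2$ near $c_i'$. Let $r_i$ be the length of $c_i''$, and put $F_i(x',x'')=x''-g_i(x')$. Define
$$\lambda_i:\operatorname{Der}_0(k)\to k^{r_i},\qquad \lambda_i(D)=dF_i(c_i)\,Dc_i.$$
By Lem. 2(c), $\lambda_i$ is onto. By Lem. 2(b), it vanishes on $\operatorname{Der}_i(k)$.

The pair $(\lambda_1,\lambda_2)$ is onto as well. Indeed, take $D\in\operatorname{Der}_0(k)$ and apply (D) to an $\mathcal F_0$-basis of $(c_1,c_2)$. This gives $D'\in\operatorname{Der}_1(k)$ and $D''\in\operatorname{Der}_2(k)$ with $D=D'+D''$ on that basis, and hence on $c_1$ and $c_2$. Then $D''$ maps to $(\lambda_1(D),0)$ and $D'$ maps to $(0,\lambda_2(D))$.

Put $r=r_1+r_2$. Choose $D_1,\dots,D_r\in\operatorname{Der}_0(k)$ mapping to the standard basis of $k^r$, and form $\sigma_\epsilon$. The tuple $u_i=\iota_is_i(c_i)$ has residue $c_i$, so there is a real $\gamma>0$ with $w(u_i-c_i)\ge\gamma$ for both $i$. On the ball $w(\epsilon)\ge\gamma$ in $H^r$, set
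$$\Psi(\epsilon)=\big(F_1(\sigma_\epsilon u_1),\,F_2(\sigma_\epsilon u_2)\big).$$
For $\epsilon,\epsilon'$ in this ball, $\sigma_\epsilon u_i-\sigma_{\epsilon'}u_i$ equals $\sum_l(\epsilon_l-\epsilon'_l)D_lc_i$ up to terms of value at least $w(\epsilon-\epsilon')+\gamma$. The first and second derivatives of $F_i$ are bounded near $c_i$ by an element of $k$. Hence
$$w(\Psi(\epsilon))\ge\gamma,\qquad w\big(\Psi(\epsilon)-\Psi(\epsilon')-(\epsilon-\epsilon')\big)\ge w(\epsilon-\epsilon')+\gamma.$$
Thus $\epsilon\mapsto\epsilon-\Psi(\epsilon)$ is a contraction of a complete ball. Let $\epsilon$ be its fixed point and put $\sigma=\sigma_\epsilon$. Then $F_i(\sigma u_i)=0$.

Every $\mathcal F_i$-set containing $c_i'$ contains a ball around it with radius in $k$. It therefore contains the corresponding part of $\sigma u_i$. Together with $F_i(\sigma u_i)=0$, this gives $\sigma u_i\equiv_i c_i$. Finally, $p_i$ is an $\mathcal F_0$-definable function of $c_i$, and $\sigma\iota_is_i$ is an $\mathcal F_0$-embedding. This proves (1).

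*Step 2: approximate amalgams.* Fix $\nu\in\mathbb N$ and, for each $i$, finitely many pairs $(f,x)$ with $f\in\mathcal F_i$ and $x\in Q_f$ in $M_i$. Since values are real, there is $d$ with $(d+1)\,w(x-s_i(\bar x))>\nu$ for all these pairs. Let $p_i$ list the corresponding $\bar x$ and $\partial^\alpha f(\bar x)$ for $|\alpha|\le d$. Put $j_i=\sigma\iota_i$, with $\sigma$ from Step 1. These field embeddings over $\mathbb R$ agree on $K$. By (1) and Lem. 1, the chosen pairs satisfy
$$|j_if(x)-f(j_ix)|\le t^\nu.\tag{2}$$
Since $j_i$ preserves $w$, we also have, for $m\in\mathbb N$,
$$|j_i(a)|\le t^{-m}\quad\text{whenever } w(a)>-m.\tag{3}$$

*Step 3: passing to the limit.* By compactness, there are an elementary extension $H^*$ of $H$ and field embeddings $j_i:M_i\to H^*$ over $\mathbb R$ that agree on $K$ and satisfy all instances of (2) and (3). Let
$$\mathcal O=\{h\in H^*:|h|\le t^{-m}\text{ for some }m\}.$$
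Its residue field $L$ is an an-model by Fact 2. By (3), $j_i$ induces a field embedding $M_i\to L$. The errors in (2) lie in the maximal ideal of $\mathcal O$, so this embedding commutes with $\mathcal F_i$. ∎

### 3.2 Proof of Theorem 1

**(T)⇔(D).** Assume (T), and let $e$ be $\mathcal F_0$-independent. Choose $V_i$ with $T_eV_i=\operatorname{Der}_i(k)\,e$. The point $e$ avoids the exceptional set in (T), which gives (D).

If (T) fails, compactness and Fact 3 give a Hahn field with an $\mathcal F_0$-independent point of non-transversal intersection. By Lem. 2(d), (D) fails at that point.

**(D)⇒(A).** An amalgam exists if the theory of $\mathbb R_{\rm an}$ is consistent with the atomic diagrams of $M_1$ and $M_2$, with the constants for $K$ shared. By compactness, we may assume that each $M_i$ has finite $\mathcal F_i$-dimension. We use induction on the sum of these dimensions. The case $M_1=M_2=\mathbb R$ is clear.

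By Fact 2, a strictly increasing chain of convex subrings of $M_i$ gives a strictly increasing chain of submodels. So $M_i$ has finitely many convex subrings. If $M_i\ne\mathbb R$, it is non-Archimedean and has a largest proper one. The associated valuation $w_i$ has Archimedean value group, so we may take it real-valued. Its residue field has smaller dimension than $M_i$.

If some such $w_i$ is trivial on $K$, use it on $M_i$ and use the trivial valuation on the other model. Otherwise both $w_1$ and $w_2$ exist and are nontrivial on $K$. Both then induce the largest proper convex subring of $K$, so they agree on $K$ after rescaling. In either case the residue diagram has an amalgam by induction, and Lem. 4 applies.

**(A)⇒(I).** Suppose no $\mathcal F_0$-set separates $A$ from $B$. The complete $\mathcal F_0$-types consistent with $A$ form a closed subset of the Stone space, and so do those consistent with $B$. No clopen set separates these two subsets, so they meet.

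Hence there are $a\in A$ and $b\in B$, in suitable models, with $a\equiv_0b$. Take
$$M_1=\operatorname{dcl}_1(a),\qquad M_2=\operatorname{dcl}_2(b),\qquad K=\operatorname{dcl}_0(a)\cong\operatorname{dcl}_0(b).$$
By Fact 1, the common image of $a$ and $b$ in an amalgam lies in $A\cap B$. So $A\cap B$ has a real point, and the formulas are not contradictory.

**(I)⇒(D).** Suppose a vector $\xi\ne0$ is orthogonal to $\operatorname{Der}_1(k)\,e+\operatorname{Der}_2(k)\,e$. We may assume that its first entry is $1$. Extend $e$ to an $\mathcal F_0$-basis of $(e,\xi)$, and pad $\xi$ with zeros. Then $\xi=\Xi(e)$ for an $\mathcal F_0$-definable map $\Xi$ whose first entry is constantly $1$. Choose $V_i$ with $T_eV_i=\operatorname{Der}_i(k)\,e$.

Let $u=(1,0,\dots,0)$ and choose $D\in\operatorname{Der}_0(k)$ with $De=u$. The embedding $\exp(tD)$ of Lem. 2(a) shows that $(e+tu,t)\equiv_0(e,t)$. By (I), every $\mathcal F_1$-set containing the first tuple meets every $\mathcal F_2$-set containing the second. So some Hahn field $\mathbb R((G))$ contains a tuple $(c,\tau)$ with
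$$(c,\tau)\equiv_1(e+tu,t),\qquad(c,\tau)\equiv_2(e,t).$$
Then $\xi^1=\Xi(c-\tau u)$ is normal to $V_1$ at $c-\tau u$, and $\xi^2=\Xi(c)$ is normal to $V_2$ at $c$.

Put $\eta=(\xi^1-\xi^2)/\tau$. Since $\Xi$ is Lipschitz near $e$, the type of $(e,t)$ gives, for all $m\geq 1$,
$$0<\tau<1/m,\qquad\|c\|^m\tau\le1,\qquad\|\eta\|^m\tau\le1.$$
Let $v$ be the $G$-valued valuation and $G_0=\{g:m|g|<v(\tau)\text{ for all }m\}$. Each entry of $c$ and $\eta$ has value in $G_0$ or above $G_0$. Choose $\chi$ with $\chi(G_0)=0$ and $\chi(v(\tau))=1$, and put $\partial=D_\chi$. Then $v(\partial\tau/\tau)=0$, while each entry of $\partial c$ has value above $G_0$.

By Lem. 2(d), $\xi^1\cdot(\partial c-u\,\partial\tau)=0$ and $\xi^2\cdot\partial c=0$. Since $\xi^1\cdot u=1$, subtraction gives $\partial\tau/\tau=\eta\cdot\partial c$. The right side has value above $G_0$, a contradiction. ∎

### 3.3 The Unrestricted Exponential and Interpolant Functions

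**Theorem 2.** *Assume the conditions of Thm. 1.*

*(a) If $\exp|_{[-1,1]}$ is $\mathcal F_1$-definable, then (I) remains true when $\phi$ may also use the unrestricted exponential.*

*(b) If $\exp|_{[-1,1]}$ is $\mathcal F_0$-definable, then (I) remains true when $\phi$, $\psi$ and the interpolant may all use it.*

For restricted functions and sets with disjoint closures, we also obtain a single interpolant function, as in [24], although with more square roots.

**Corollary 1.** *Assume the conditions of Thm. 1 with $\mathcal F_0=\emptyset$. Let an $\mathcal F_1$-set $A$ and an $\mathcal F_2$-set $B$ have disjoint closures. Then some function $h=\sum_jP_j\sqrt{Q_j}$, with polynomials $P_j,Q_j$ and $Q_j>0$, is positive on $A$ and negative on $B$.*

## 4 Interpolants for Linear Differential Systems

A *linear system* is an analytic map $\Phi:U\to GL_m(\mathbb R)$ on an open set $U\subseteq\mathbb R^p$ with $d\Phi=\Theta\Phi$. Here $\Theta$ is a matrix of rational 1-forms without poles in $U$. The system is *ordinary* if $U$ is an interval. A vocabulary is *linear* if it consists of the entries of some linear systems and their derivatives, restricted to all compact boxes in their domains.

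### 4.1 The Common Lie Algebra

Fix a Hahn field $k$. Let $\Omega$ be the space of Kähler differentials of $k/\mathbb R$, and let $N_i\subseteq\Omega$ be the annihilator of $\operatorname{Der}_i(k)$. To prove (D), it suffices to show
$$N_1\cap N_2\subseteq N_0.\tag{4}$$
Indeed, if $\xi$ is orthogonal to the sum in (D), then $\xi\cdot de\in N_1\cap N_2$. By (4) and Lem. 2(c), $\xi=0$.

Let $\mathcal F_1,\mathcal F_2$ be linear. For a system $\Phi$ and a $k$-point $x$ of one of its boxes, put $Y=\Phi(x)$ and
$$\omega=Y^{-1}(dY-\Theta Y).\tag{5}$$
This is a matrix over $\Omega$. A derivation obeys the chain rule for $\Phi$ and its derivatives at $x$ exactly when it annihilates $\omega$. So $N_i$ is spanned by the entries of these matrices.

Fix finitely many of them on each side, and assemble them into block diagonal matrices $\omega_1,\omega_2$. Let $C_i$ be the real span of the entries of $\omega_i$, and put $C_0=C_1\cap C_2$. Let $\mathfrak l_i$ be the smallest space of real matrices with $\omega_i\in\mathfrak l_i\otimes_{\mathbb R}\Omega$.

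**Lemma 5.** *We have $kC_1\cap kC_2=kC_0$. Each $\mathfrak l_i$ is a Lie algebra. There are surjective Lie homomorphisms $\pi_i:\mathfrak l_i\to\mathfrak l_0$ with $\pi_1\omega_1=\pi_2\omega_2=:\omega_0$, and the components of $\omega_0$ span $C_0$.*

*Proof.* With $x,Y$ regarded as independent coordinates, the rational form (5) equals $c^{-1}dc$ for $c=\Phi(x)^{-1}Y$. Hence
$$d\omega_i=-\omega_i\wedge\omega_i.\tag{6}$$
Each $D_\chi$ annihilates $\omega_i$. By (6) and Cartan's formula, the Lie derivative along $D_\chi$ vanishes on $C_1+C_2$.

Suppose some $\mathbb R$-independent forms $\eta_j\in C_1+C_2$ are dependent over $k$. Take a shortest relation $\sum a_j\eta_j=0$, with one coefficient equal to $1$. Its Lie derivative $\sum(D_\chi a_j)\eta_j=0$ is shorter, so $D_\chi a_j=0$ for all $j$ and $\chi$. Then all $a_j$ are real, a contradiction. This proves the first claim. It also shows that $\bigwedge^2_{\mathbb R}(C_1+C_2)$ embeds in $\bigwedge^2_k\Omega$.

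Write $\omega_i=\sum_lE_l\eta_l$ for a basis $(\eta_l)$ of $C_i$. The $E_l$ form a basis of $\mathfrak l_i$, which identifies $\mathfrak l_i$ with $C_i^*$. Equation (6) reads
$$\sum_lE_l\,d\eta_l=-\sum_{l<l'}[E_l,E_{l'}]\,\eta_l\wedge\eta_{l'}.$$
The wedge products are independent. So $\mathfrak l_i$ is closed under brackets, and its bracket is dual to $-d:C_i\to\bigwedge^2C_i$. Finally,
$$dC_0\subseteq\textstyle\bigwedge^2C_1\cap\bigwedge^2C_2=\bigwedge^2C_0.$$
Thus $\mathfrak l_0=C_0^*$ is a common quotient, with $\pi_i$ given by restriction. Both $\pi_i\omega_i$ equal the identity tensor of $C_0^*\otimes C_0$. ∎

So (4) follows once $C_0\subseteq N_0$ for every choice of $\omega_1,\omega_2$.

### 4.2 Interpolants with Shared Functions

**Theorem 3.** *Let $\mathcal F_1,\mathcal F_2$ be linear vocabularies that both contain the restrictions of $\exp$, $\sin$ and $\cos$. Let $\mathcal F_0$ consist of all restricted analytic functions definable from each of them. Then every contradictory pair has an $\mathcal F_0$-interpolant. The same holds when the two formulas and the interpolant may use the unrestricted exponential.*

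*Proof.* Adding $\mathcal F_0$ to $\mathcal F_i$ does not change the definable sets. By Lem. 2(b), applied on the faces of the boxes, it does not change $\operatorname{Der}_i(k)$ either. By Thms. 1 and 2, it suffices to show $C_0\subseteq N_0$. We do so by integrating $\omega_0$ in each vocabulary.

Let the tuple $a$ list all the $x$ and $Y$ occurring in $\omega_1,\omega_2$. It is infinitesimally close to a real point $a_0$. Let $c_i$ be the block diagonal function of the coordinates whose blocks are the $\Phi(x)^{-1}Y$ of side $i$. Near $a_0$, it is analytic and $\mathcal F_i$-definable. Moreover $c_i(a)=c_i(a_0)=\mathrm{Id}$.

Let $X$ be a resolution of singularities of the Zariski closure of $a$ over $\mathbb R$. The generic point $a$ lifts to $\tilde a\in X(k)$. By properness, $\tilde a$ is infinitesimally close to a point $z\in X(\mathbb R)$ above $a_0$. Pull back $c_i$ and the rational forms (5) to $X$.

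The function field of $X$ is $\mathbb R(a)$, and its differentials embed in $\Omega$. So the linear relations among the entries of $\omega_1,\omega_2$ hold identically on $X$. Near $z$, therefore, $c_i^{-1}dc_i$ takes values in $\mathfrak l_i$, and its image under $\pi_i$ is the same regular form $\omega_0$ for both $i$.

By Ado's theorem, regard $\mathfrak l_0$ as a Lie algebra of matrices. Near $z$, the map $c_i$ takes values in the local Lie group of $\mathfrak l_i$. On that group, $\exp\circ\,\pi_i\circ\log$ is the local homomorphism with differential $\pi_i$. Hence $h_i=\exp(\pi_i\log c_i)$ satisfies
$$h_i^{-1}dh_i=\omega_0,\qquad h_i(z)=\mathrm{Id}.$$
The solution is unique, so $h_1=h_2=:h$ near $z$.

By the Jordan form, the matrix exponential near $0$ and its inverse are definable from restricted $\exp,\sin,\cos$. Thus $h$ is definable from each vocabulary. In algebraic local coordinates at $z$, its entries, restricted to a small box, belong to $\mathcal F_0$.

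Now $h(\tilde a)=\mathrm{Id}$. Applying any $D\in\operatorname{Der}_0(k)$ to this equation and using $dh=h\omega_0$, we find that $D$ annihilates $\omega_0$. So $C_0\subseteq N_0$. ∎

### 4.3 Semialgebraic Interpolants

The *Galois Lie algebra* of an ordinary system is the Lie algebra of its differential Galois group over $\mathbb C(x)$. The *composition factors* of a complex Lie algebra are the simple factors of its semisimple quotient, together with $\mathbb C$ if its radical is nonzero.

**Theorem 4.** *Let $\mathcal F_1,\mathcal F_2$ be linear vocabularies of ordinary systems. Suppose no composition factor occurs in a Galois Lie algebra on both sides. Then every contradictory pair has a semialgebraic interpolant. If $\mathcal F_1$ contains the restrictions of $\exp$, then $\phi$ may also use the unrestricted exponential.*

*Proof.* Consider one block (5). If $x\in\mathbb R$, it vanishes. Otherwise $\mathbb C(x,Y)$ is isomorphic to the Picard–Vessiot field of the system, since a nonzero analytic function has finitely many zeros in a compact interval.

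Let $\mathfrak g$ be the Galois Lie algebra. By [21, Sect. 1.4], this field has transcendence degree $\dim\mathfrak g$ over $\mathbb C(x)$, and each $E\in\mathfrak g$ defines a derivation $\partial_E$ over $\mathbb C(x)$ with $\partial_EY=YE$. These derivations and $d/dx$ span all derivations of the field over $\mathbb C$. We have $\omega(\partial_E)=E$ and $\omega(d/dx)=0$. So the smallest complex matrix space in which this block takes values is $\mathfrak g$.

Consequently, $\mathfrak l_i\otimes\mathbb C$ is a subalgebra of a product of Galois Lie algebras of side $i$, and it projects onto each factor. Its composition factors occur among theirs. This follows by induction, since the kernel of the projection that omits one factor is isomorphic to an ideal of that factor.

The common quotient $\mathfrak l_0\otimes\mathbb C$ therefore has no composition factor, so $C_0=0$. Apply Thms. 1 and 2 with $\mathcal F_0=\emptyset$. ∎

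## 5 Examples

**Example 1.** The systems for exp, sin, cos, arctan, erf and polylogarithms have solvable Galois Lie algebras. The Airy equation, and the Bessel equations of order $\nu\notin\frac12+\mathbb Z$, have Galois Lie algebra $\mathfrak{sl}_2$ [18,21]. Let $\phi$ use the first group of functions and $\psi$ the second, on compact intervals free of singularities. By Thm. 4, every contradictory pair has a semialgebraic interpolant. In $\phi$, the functions exp, log and arctan may even be unrestricted.

**Example 2.** Let $\mathcal F_1$ be generated by $\exp$, and $\mathcal F_2$ by $\sin$ and $\cos$. Both Galois Lie algebras are $\mathbb C$, so Thm. 4 does not apply. For bounded $z\in k(\mathrm i)$, put $\omega_z=d(e^z)/e^z-dz$. This is additive in $z$ and vanishes on $\mathbb C$.

By [1, Lem. 4], if $\sum_l a_l\,dy_l/y_l$ is exact and the $a_l\in\mathbb C$ are $\mathbb Q$-independent, then all $y_l$ are constant. Expanding coefficients in a $\mathbb Q$-basis, we see that forms $\omega_{z_j}$ are $\mathbb C$-independent whenever the $z_j$ are $\mathbb Q$-independent modulo $\mathbb C$.

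Here $C_1$ is spanned by forms $\omega_x$ and $C_2$ by forms $\mathrm i\,\omega_{\mathrm ix}$, with $x\in k$. Hence $C_0=0$. By Thms. 1 and 2, a set definable with the unrestricted exponential and a disjoint set definable with restricted sine are separated by a semialgebraic set.

The restriction on sine is needed. Unrestricted sine defines $\{(j,2^j):j\in\mathbb N\}$, and no semialgebraic set separates this from $\{y\ne2^x\}$.

**Example 3.** Thm. 3 fails without the shared elementary functions, even for closed sets. Let $\mathcal F_1$ be generated by $x^{\sqrt2}$ and $\mathcal F_2$ by $x^{\sqrt3}$. For $x\in[1,2]^4$ and $u\ge1$, put
$$\phi:\ x_2=x_1^{\sqrt2}\ \wedge\ u\,x_4=(u+1)\,x_3^{\sqrt2},\qquad\quad\psi:\ x_3=x_1^{\sqrt3}\ \wedge\ x_4=x_2^{\sqrt3}.$$
These formulas are contradictory. Suppose a separating set $S$ is definable from each vocabulary. Let $W\subseteq\mathbb R^4$ be the limit set of the boundary of $S$ as $u\to\infty$. It is definable from each vocabulary and has dimension at most $3$.

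Consider the following subgroups of $(\mathbb R_{>0})^4$:
$$V_1=\{x_2=x_1^{\sqrt2},\ x_4=x_3^{\sqrt2}\},\qquad V_2=\{x_3=x_1^{\sqrt3},\ x_4=x_2^{\sqrt3}\}.$$
They meet along the curve $\Gamma=\{(s,s^{\sqrt2},s^{\sqrt3},s^{\sqrt6})\}$. Solutions of both formulas approach an arc of $\Gamma$, so $W$ contains that arc.

Neither power function is definable from the other on any interval [4]. Hence an $\mathcal F_i$-set containing an arc of a coset $r\Gamma$ contains an open piece of $rV_i$. Otherwise its intersection with $rV_i$ would locally be that arc, and would define the other power.

So $W$ contains an open piece of $V_1$, and then open pieces of infinitely many cosets $rV_2$ with $r\in V_1$. These lie in the hypersurface $x_4=x_3^{\sqrt2}x_2^{\sqrt3}x_1^{-\sqrt6}$. As $\dim W\le3$, the set $W$ agrees with this hypersurface in some open box meeting it. Fixing $x_1$ and $x_3$ defines $x^{\sqrt3}$ on an interval from $\mathcal F_1$, a contradiction.

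## 6 Conclusions and Future Work

For restricted analytic functions, Craig interpolation over unbounded domains is equivalent to a transversality condition. The condition holds for linear differential systems with rational coefficients once exp, sin and cos occur on both sides and all commonly definable functions count as shared.

Our proofs use compactness, so they bound neither the size nor the coefficients of an interpolant. Two questions remain open. The first is whether the interpolants of Thm. 4 can be computed by sum-of-squares programs like those of [24]. The second is whether Thm. 3 extends to flows of nonlinear polynomial vector fields.

## References

1. Ax, J.: On Schanuel's conjectures. Ann. Math. 93 (1971)
2. Berarducci, A., Gallinaro, F.: On the elementary theory of the real exponential field. arXiv:2603.08365 (2026)
3. Bianconi, R.: Nondefinability results for expansions of the field of real numbers by the exponential function and by the restricted sine function. J. Symb. Log. 62 (1997)
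4. Bianconi, R.: Undefinability results in o-minimal expansions of the real numbers. Ann. Pure Appl. Log. 134 (2005)
5. Blázquez-Sanz, D., Casale, G., Freitag, J., Nagloo, J.: A differential approach to Ax–Schanuel, I. arXiv:2102.03384 (2021)
6. Cimatti, A., Griggio, A., Irfan, A., Roveri, M., Sebastiani, R.: Incremental linearization for satisfiability and verification modulo nonlinear arithmetic and transcendental functions. ACM Trans. Comput. Log. 19 (2018)
7. van den Dries, L.: A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. Bull. AMS 15 (1986)
8. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
9. van den Dries, L., Lewenberg, A.: T-convexity and tame extensions. J. Symb. Log. 60 (1995)
10. van den Dries, L., Macintyre, A., Marker, D.: The elementary theory of restricted analytic fields with exponentiation. Ann. Math. 140 (1994)
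11. van den Dries, L., Speissegger, P.: The field of reals with multisummable series and the exponential function. Proc. London Math. Soc. 81 (2000)
12. Fornasiero, A., Kaplan, E.: Generic derivations on o-minimal structures. J. Math. Log. 21 (2021)
13. Gabrielov, A.: Complements of subanalytic sets and existential formulas for analytic functions. Invent. Math. 125 (1996)
14. Gan, T., Xia, B., Xue, B., Zhan, N., Dai, L.: Nonlinear Craig interpolant generation. CAV (2020)
15. Gao, S., Zufferey, D.: Interpolants in nonlinear theories over the reals. TACAS (2016)
16. Jones, G., Kirby, J., Servi, T.: Local interdefinability of Weierstrass elliptic functions. J. Inst. Math. Jussieu 15 (2016)
17. Kaplansky, I.: Maximal fields with valuations. Duke Math. J. 9 (1942)
18. Kolchin, E.: Algebraic groups and algebraic dependence. Amer. J. Math. 90 (1968)
19. Kruckman, A., Tran, C.-M., Walsberg, E.: Interpolative fusions. J. Math. Log. 21 (2021)
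20. Mostowski, T.: Some properties of the ring of Nash functions. Ann. Scuola Norm. Sup. Pisa 3 (1976)
21. van der Put, M., Singer, M.: Galois Theory of Linear Differential Equations. Springer (2003)
22. Stengle, G.: A lower bound for the complexity of separating functions. Rocky Mountain J. Math. 14 (1984)
23. Wilkie, A.: Some local definability theory for holomorphic functions. In: Model Theory with Applications to Algebra and Analysis, vol. 1. Cambridge University Press (2008)
24. Wu, H., Wang, J., Xia, B., Li, X., Zhan, N., Gan, T.: Nonlinear Craig interpolant generation over unbounded domains by separating semialgebraic sets. arXiv:2407.00625 (2024)

## A Omitted Proofs

### Proof of Lem. 2

(a) The derivations do not lower $w$. So the series converges, and $w(\sigma_\epsilon h-h)>w(h)$ for $h\ne0$. The Leibniz rule shows that $\sigma_\epsilon$ is a ring homomorphism. No commutation of the $D_l$ is needed, since they always occur in the same order.

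For $x\in Q_f$ in $k$, the iterated chain rule gives
$$\sigma_\epsilon f(x)=\sum_\beta\frac{\partial^\beta f(x)}{\beta!}\,(\sigma_\epsilon x-x)^\beta$$
as formal series in $\epsilon$, and hence in $H$. By Taylor's formula, the right side is $f(\sigma_\epsilon x)$. So $\sigma_\epsilon|_k$ is an $\mathcal F$-embedding, and Lem. 1 applies.

(b) By (a) and Fact 1, $\exp(tD)$ commutes with every $\mathcal F$-definable function $g$. Thus
$$g\big(x+tDx+O(t^2)\big)=g(x)+tDg(x)+O(t^2).$$
Subtract $g(x)$, divide by $t$ and take residues. Differentiability gives $\nabla g(x)\cdot Dx=Dg(x)$.

(c) Extend the tuple to an $\mathcal F$-basis of $k$ and prescribe $D$ on it. Every element of $k$ has the form $g(e)$, with $e$ a finite part of the basis and $g$ definable. Put $Dg(e)=\nabla g(e)\cdot De$. This is well defined, because definable functions that agree at $e$ agree near $e$. The rules of calculus give $D\in\operatorname{Der}_{\mathcal F}(k)$.

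(d) After permuting coordinates, write $e=(e',g(e'))$ with $e'$ independent. Near $e'$, the graph of $g$ is a $C^1$ manifold contained in $V$. By (b) and (c), its tangent space at $e$ is $\operatorname{Der}_{\mathcal F}(k)\,e$. ∎

### Proof of Lem. 3

By Fact 2, choose an $\mathcal F$-section $s$ of $K$ and extend it to each $M_i$. Choose a homomorphism $\mu$ from the value group of $K$ to $K^{>0}$ with $w\mu=\mathrm{id}$, and extend it to each $M_i$. This is possible because all these groups are $\mathbb Q$-vector spaces.

Suppose $K$ is embedded in $\bar K((t^{wK}))$, preserving $w$, with $s(a)\mu(\gamma)\mapsto at^\gamma$. We extend this embedding to $M=M_i$. Let $b$ range over a linear basis of $\bar M/\bar K$, and $\gamma$ over coset representatives of $wM/wK$. For coefficients $a_{b\gamma}\in K$,
$$w\Big(\sum a_{b\gamma}\,s(b)\mu(\gamma)\Big)=\min\big(w(a_{b\gamma})+\gamma\big).$$
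The same formula holds for the elements $bt^\gamma$. So the embedding extends, preserving $w$, to the field $M'$ generated by $K$, $s(\bar M)$ and $\mu(wM)$.

The extension $M/M'$ is immediate, and $\bar M((t^{wM}))$ is a maximal immediate extension of the image of $M'$. In residue characteristic zero such extensions are unique [17], so the embedding extends to $M$.

The same argument, applied to $\mathbb R\subseteq K$, supplies the initial embedding of $K$. Compose with $\bar M_i\to k$ on coefficients to obtain $\iota_i$. Since $\iota_is$ is an $\mathcal F$-embedding, so is $\iota_i$, by Lem. 1. ∎

### Proof of Thm. 2

We use two published results.

- By [11, Thm. B] and Fact 1, if $\mathcal F$ defines $\exp|_{[-1,1]}$, then an $\mathcal F$-embedding between models of the theory of $(\mathbb R_{\mathcal F},\exp)$ is elementary whenever it commutes with $\exp$.
- By [10, Sect. 4], the theory of $(\mathbb R_{\rm an},\exp)$ is axiomatized over that of $\mathbb R_{\rm an}$ as follows: $\exp$ is an isomorphism from the ordered additive group onto the positive multiplicative group, it extends the restricted exponential, and $\exp x>x^m$ for $x>m^2$.

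Suppose $A$ and $B$ are not separated in the language allowed for the interpolant. As in Sect. 3.2, some complete type in that language is consistent with both. Give the two sides distinct symbols outside that language. By Robinson's joint consistency theorem, there is a structure $M$ that models the theory of each side and has a point in $A\cap B$.

Apply (A) to the diagram formed by the three reducts of $M$. This gives a single map from $M$ to an an-model $L$ that is both an $\mathcal F_1$-embedding and an $\mathcal F_2$-embedding. It suffices to extend $L$ to a model of the theory of $(\mathbb R_{\rm an},\exp)$ whose exponential extends that of $M$. The point of $A\cap B$ then persists in that model, so $A\cap B$ has a real point.

Call $u>0$ a *unit* if $u$ and $1/u$ are bounded by integers. In an an-model, the restricted logarithms map the units isomorphically onto the bounded elements. A *partial logarithm* is a homomorphism $\ell:U\to L$, on a divisible subgroup $U\subseteq L^{>0}$, that agrees with this map on the units in $U$ and satisfies
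$$m<\ell(u),\qquad\ell(u)^m<u\qquad\text{for all infinite }u\in U\text{ and all }m\geq1.$$
It is strictly increasing, and it remains a partial logarithm in elementary extensions. It extends to the group generated by $U$ and all units, so we assume that $U$ contains them. The logarithm of $M$ is a partial logarithm.

We can adjoin a new value $\ell(b)=\beta$ provided that, for all $u\in U$ and all $m\geq1$, one of the pairs
$$(y,x)=\big(b/u,\ \beta-\ell(u)\big),\qquad(y,x)=\big(u/b,\ \ell(u)-\beta\big)$$
satisfies $x>m$ and $y>x^m$. Indeed, every new element of $Ub^{\mathbb Q}$ is a rational power of some $b/u$. Given one of $b,\beta$, we find the other in an elementary extension. By compactness, it suffices to treat one $m$ and finitely many $u$.

*Given $b\notin U$.* Let $u_*$ be the one of these $u$ that is multiplicatively nearest to $b$. By symmetry, assume $u_*<b$, and put $\beta=\ell(u_*)+m+1$.

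- If $u\le u_*$, then $y=b/u$ is infinite and exceeds $u_*/u$. So $x=\ell(u_*/u)+m+1$ satisfies $x^m<y$.
- If $u>u_*$, then $y=u/b\ge(u/u_*)^{1/2}$ is infinite. So $x=\ell(u/u_*)-m-1$ is infinite and satisfies $x^m<y$.

*Given $\beta\notin\ell(U)$.* Let $u_*$ minimize $\delta=|\beta-\ell(u_*)|$, which is infinite. By symmetry, assume $\beta=\ell(u_*)+\delta$, and put $b=u_*\delta^{m+1}$.

- If $u\le u_*$, then $x=\delta+\ell(u_*/u)$ satisfies $x^m<\delta^{m+1}u_*/u=y$.
- If $u>u_*$, then $\ell(u/u_*)\ge2\delta$. So $x=\ell(u/u_*)-\delta$ is infinite, and $x^m\delta^{m+1}\le\ell(u/u_*)^{2m+1}<u/u_*$. This gives $x^m<u/b$.

Iterating and taking unions of elementary chains, we obtain an an-model $L'$ with a bijective partial logarithm $L'^{>0}\to L'$. Its inverse satisfies the axioms above. The growth axiom holds at infinite arguments by construction, and at bounded ones because $L'$ is an an-model. ∎

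### Proof of Cor. 1

We may assume that $A$ and $B$ are closed and nonempty. Since $\mathbb R_{\rm an}$ is polynomially bounded, there is $\rho(x)=c(1+\|x\|^2)^{-m}$, with $c>0$, such that $\operatorname{dist}(x,B)\ge\rho(x)$ on $A$. By (I), some semialgebraic set contains $A$ and misses the open $\mathcal F_2$-set $\{\operatorname{dist}(x,B)<\rho(x)\}$. Its closure $S_1$ misses $B$.

In the same way, $\operatorname{dist}(x,S_1)\ge\rho'(x)$ on $B$ for another function $\rho'$ of this form. The closed semialgebraic set $S_2=\{\operatorname{dist}(x,S_1)\ge\rho'(x)\}$ contains $B$ and misses $S_1$. Mostowski's theorem [20], in the form stated in [22, Thm. 1], separates disjoint closed semialgebraic sets by a function of the required shape, after clearing positive denominators. ∎
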